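# A Squared-Logarithm Lower Bound for Fixed-Step Semi-decentralized Equilibrium Seeking in Monotone Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregative games in which the agents perform the proximal update of the Douglas–Rachford algorithm of Belgioioso and Grammatico, with a common fixed step size, while the coordinator is arbitrary. Let the dimension $n$ of the aggregate be sufficiently large and let $\varepsilon\le n^{-400}$. We prove that, for every step size, reaching an $\varepsilon$-equilibrium of a monotone game takes $\Omega(n^2\log^2(1/\varepsilon)/\log n)$ rounds in the worst case. The bound holds for randomized coordinators, for any number $N\ge2$ of agents, and already for resource allocation games with a smooth common price. For normalized smooth monotone games without coupling constraints, a double-layer coordinator matches it up to a factor $O(\log n)$. On the hard games, two widely separated step sizes reduce the number of rounds to $O(n\log(1/\varepsilon))$.

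## I. Introduction

### Steering a population through its average

In an average aggregative game, each agent's cost depends on its own strategy and on the mean strategy of the population. A semi-decentralized algorithm exploits this structure: a coordinator broadcasts a signal, the agents react, and their average reaction is fed back [1]–[3].

Belgioioso and Grammatico [1] derived a single-layer, fixed-step algorithm of this kind from the Douglas–Rachford (DR) splitting. The signal consists of a price and an estimate of the aggregate, and the reaction is one proximal step. Their convergence theorem needs monotonicity on an extended space, and they ask whether a monotonicity-type condition on the game itself would do. We determine how well such an extension could perform if the agents keep their update and the coordinator is redesigned freely.

### Review of the available complexity bounds

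Single-layer, fixed-step algorithms for monotone aggregative games were later given in [2]. The standard high-accuracy lower bound is $\Omega(n\log(1/\varepsilon))$, which comes from first-order convex optimization [4], [5]. For a coordinator that observes only reactions to prices, Bhaskar et al. [6] prove a bound linear in the number of links of a routing game. Roth, Ullman and Wu [7] obtain upper bounds by nesting a price search inside a search over targets.

Bounds that are nearly quadratic in the dimension have recently been proved for function-value oracles [8]–[10]. They concern scalar feedback, whereas a proximal response is a vector of $n$ exact real numbers. None of these lower bounds grows faster than $\log(1/\varepsilon)$ in fixed dimension, and we know of no earlier one that does for monotone aggregative games.

### Why a squared logarithm?

The coordinator has to search for the equilibrium aggregate. To assess one candidate, it can search for the price at which the agents reproduce that candidate. Each search takes $O(n\log(1/\varepsilon))$ steps by cutting planes. A single-layer method runs both at once, in the hope that their costs add. We construct games in which the costs multiply.

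### Contribution of this paper

Theorem 1 is the lower bound stated in the abstract. It remains valid, up to a constant, if the common step varies adaptively by a factor $\varepsilon^{-1/2}$ and $\varepsilon\le n^{-800}$. Theorem 2 shows that the bound is tight in $\varepsilon$, and tight in $n$ up to a factor $O(\log n)$, for normalized smooth games without coupling constraints. Proposition 1 shows that, on our games, the restriction on the step is what causes the square.

Forcing a fresh inner search at every step of an outer search is the idea behind the $\log^2$ lower bound for Tarski fixed points [11]. Our outer problem is a variant of the classical one in [4], [5]. To hide it inside a monotone price, we use a real-valued analogue of secret sharing [12], built on a Kashin subspace [13].

### Basic notation

$\|\cdot\|$ is the Euclidean or the operator norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. $\mathbb B$ is the unit ball of $\mathbb R^n$, and $\Delta$ is the simplex with vertices $e_1,\dots,e_n$. We write $[n]=\{1,\dots,n\}$, $\Pi_U$ for the orthogonal projector onto $U$, and $\mathrm D$ for the Jacobian. For $\boldsymbol x=\mathrm{col}(x_1,\dots,x_N)$ we set $\hat x=\frac1N\sum_i x_i$ and $\langle\boldsymbol x,\boldsymbol y\rangle=\frac1N\sum_i x_i^\top y_i$.

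## II. Monotone aggregative games

### A. Mathematical formulation

Agent $i\in[N]$ has a decision set $\Omega_i$, an initial strategy $x_i^0\in\Omega_i$ and a cost $f_i(x_i,\hat x)$, where $f_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$. We include no coupling constraints, which only strengthens a lower bound. Gradients refer to the first argument.

**Standing Assumption 1.** Each $\Omega_i\subseteq\mathbb B$ is closed and convex. Each $f_i(\cdot,\sigma)$ is convex and differentiable, and
$$\|\nabla f_i(x,\sigma)-\nabla f_i(x',\sigma')\|\le\|x-x'\|+\|\sigma-\sigma'\|.$$
The mapping $F_{\rm a}(\boldsymbol x)=\mathrm{col}(\nabla f_i(x_i,\hat x))_{i\in[N]}$ is monotone on $\boldsymbol\Omega=\prod_i\Omega_i$. □

**Definition 1.** A profile $\boldsymbol x\in\boldsymbol\Omega$ is an *$\varepsilon$-equilibrium* if
$$\frac1N\sum_{i=1}^N\Big(f_i(x_i,\hat x)-\min_{z\in\Omega_i}f_i(z,\hat x)\Big)\le\varepsilon .\qquad\square$$

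For $\varepsilon=0$ this is the aggregative equilibrium of [1].

**Remark 1 (Extended monotonicity).** Assumption 3 of [1] requires $(\boldsymbol x,\sigma)\mapsto(\mathrm{col}(\nabla f_i(x_i,\sigma))_i,0)$ to be monotone. Then $t\,v^\top(\nabla f_i(x+tv,\sigma)-\nabla f_i(x,\sigma'))\ge0$ for all $t,v$. Letting $t\to0^\pm$ shows that $\nabla f_i$ does not depend on $\sigma$; compare [14] for games on networks. In our setting, that assumption lets a single round of best responses solve the game. □

### B. Semi-decentralized algorithms

**Definition 2.** An *algorithm with step ratio $W\ge1$* fixes $\gamma\in(0,\infty]$ in advance. In round $k=0,1,\dots$, the coordinator broadcasts $\sigma^k,p^k\in\mathbb R^n$ and $\gamma^k\in[\gamma,W\gamma]$. The agents compute
$$x_i^{k+1}\in\operatorname*{argmin}_{z\in\Omega_i}\ f_i(z,\sigma^k)+(p^k)^\top z+\tfrac1{2\gamma^k}\|z-x_i^k\|^2,\tag{1}$$
and the coordinator observes $\hat x^{k+1}$. At the end it broadcasts convex weights $\theta_k$, and the output is $\sum_k\theta_k\boldsymbol x^k$. Its decisions are arbitrary measurable functions of its observations and a random seed. The algorithm is *fixed-step* if $W=1$. □

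Algorithm 1 of [1], with equal local steps and no coupling constraints, is the case $W=1$, $p^k=-\mu^k/N$. The case $\gamma=\infty$ describes best-responding agents, as in [3].

### C. Resource allocation games

For $a\in(0,1]$, let $\mathcal R(a)$ consist of the games with $\Omega_i=\Delta$, $x_i^0=\mathbf 1/n$ and
$$f_i(x,\sigma)=\tfrac a2\|x-\tilde x_i\|^2+P(\sigma)^\top x .$$
Here $\tilde x_i=e_1$ for odd $i$ and $\tilde x_i=e_2$ for even $i$. The price $P:\mathbb R^n\to\mathbb R^n$ is $C^\infty$, monotone and $1$-Lipschitz, with $\|P\|\le1$ on $\mathbb B$.

As in the example of [1, Sec. V], every agent spreads one task over $n$ time slots. These games satisfy Standing Assumption 1, and $F_{\rm a}$ is $a$-strongly monotone. Only $P$ is unknown to the coordinator.

## III. Round complexity of fixed-step equilibrium seeking

### A. Lower bound

**Theorem 1.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $N\ge2$, $W\ge1$ and $0<W\varepsilon\le n^{-400}$. Then there are $a\in[\varepsilon,1]$ and a random game in $\mathcal R(a)$ on which every algorithm with step ratio $W$ and at most
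$$c\,\frac{n^2}{\log n}\,\log^2\frac1{W\varepsilon}$$
rounds outputs an $\varepsilon$-equilibrium with probability at most $1/5$. This holds even if the coordinator observes all individual strategies. □

In particular, for $n\ge n_0$, fixed-step algorithms cannot converge linearly with constants that depend only on $n$ and $N$. Rates that depend on the strong monotonicity modulus are not excluded, because $a$ decreases with $\varepsilon$.

**Remark 2 (Nash equilibria).** A unilateral deviation moves the average by at most $\sqrt2/N$. Hence, for $N\ge3/\varepsilon$, every $(\varepsilon/2)$-Nash equilibrium of a game in $\mathcal R(a)$ is an $\varepsilon$-equilibrium, and the bound applies to it too. □

### B. A nearly matching double-layer algorithm

We use the center-of-gravity method with accuracy certificates in the sense of [15]. The nesting follows [7].

**Lemma 1.** Let $R\in\{1,2\}$ and $\eta\in(0,1/2)$. There is a rule for choosing $z_t\in R\mathbb B$ from $v_1,\dots,v_{t-1}$ with the following property. For any vectors $v_t\in2\mathbb B$, after $O(n\log(1/\eta))$ steps there are convex weights $\theta_t$ such that $\sum_t\theta_t v_t^\top(z_t-z)\le\eta$ for all $z\in R\mathbb B$. □

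---

**Algorithm A: Nested cutting planes**

**Initialization:** $\eta=(\varepsilon/13)^4$ and $\gamma=2/\eta$.

**Outer loop:** Generate $\sigma_j$ by Lemma 1 with $R=1$. For each $j$:

1. Generate prices $p_t$ by Lemma 1 with $R=2$. Broadcast $(\sigma_j,p_t)$, and let $v_t$ be $\sigma_j$ minus the average response.
2. With the resulting weights, let $\pi_j$ be the mean of the prices and $\boldsymbol u_j$ the mean of the response profiles.
3. Return the vector $-\pi_j$ to the outer loop.

**Output:** The mean of the $\boldsymbol u_j$ with the outer weights.

---

**Theorem 2.** Let $\varepsilon\in(0,1/2)$. For every $N$ and every game satisfying Standing Assumption 1, the fixed-step Algorithm A outputs an $\varepsilon$-equilibrium in $O(n^2\log^2(1/\varepsilon))$ rounds. □

Only rounds are counted here, not the coordinator's arithmetic.

**Proposition 1.** Let $\varepsilon\in(0,1/2)$ and $a\in[\varepsilon,1]$. If (1) may be used with one finite step size and with $\gamma^k=\infty$, then $O(n\log(1/\varepsilon))$ rounds suffice on $\mathcal R(a)$. □

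## IV. A hard resource allocation game

The price will be the sum of a known linear term, a weak signal that determines the equilibrium, and a larger random mask. Reading the signal near one point requires finding $\Omega(n)$ coordinates of the mask to high precision. A short distance away, the mask is independent of those values.

Set $\Lambda=\lfloor\frac1{109}\log_4\frac1{W\varepsilon}\rfloor$ and $h=4^{-\Lambda}$, so that $W\varepsilon\le h^{109}$ and $h\le n^{-3}$. Define
$$\rho=h^{11},\quad r=h^{32},\quad \nu=h^{93},\quad \tau=h^{97},\quad \delta=h^{100},\quad a=h^{107}/W .$$
The exponents are not optimized. From now on $n$ is sufficiently large, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero as $n\to\infty$, uniformly in everything else.

### A. Signal and mask subspaces

Kashin's theorem [13] gives an absolute $c_1>0$ and a subspace of $\mathbb R^n$ of dimension $\lfloor n/2\rfloor$ on which $\|v\|_1\ge c_1\sqrt n\|v\|$. Let $V$ be its intersection with $\mathbf 1^\perp$, with orthonormal basis $b_1,\dots,b_d$, so $d\ge n/3$. Let $U=V^\perp$ and $\kappa=\lfloor c_1^2n/4\rfloor-1$.

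If $|K|\le\kappa+1$ and $v\in V$ is a unit vector, then $c_1\sqrt n\le\sqrt{|K|}+\sqrt n\|v_{[n]\setminus K}\|$. Hence $\|v_K\|^2\le1-c_1^2/4$, which gives
$$(\Pi_U)_{KK}\succeq (c_1^2/4)\,I .\tag{2}$$
Define $E_Ky=y-(\Pi_U)_{[n]K}(\Pi_U)_{KK}^{-1}y_K$, with $E_\varnothing=I$. Then
$$(E_Ky)_K=0,\qquad E_Ky-y\in U,\qquad \|E_K\|=O(1).\tag{3}$$
Thus a change of the mask within $U$ can erase the signal from any $\kappa$ slots.

Put
$$M=d\Lambda,\qquad Q=\lfloor M/40\rfloor,\qquad T=\Big\lfloor\frac{Q\kappa\ln(1/h)}{4\ln(6n)}\Big\rfloor .$$
The number $T$ has the order claimed in Theorem 1, and $M,Q,T\le n^2\Lambda^2\le1/h$.

### B. The signal

For $j\in[d]$ and $2\Lambda<l\le3\Lambda$, draw independent uniform signs $s_{j,l}\in\{\pm1\}$ and offsets $o_{j,l}\in[0,h^7]$. We call the pairs $(j,l)$ with fixed $j$ a *row*. Let $c_{j,l}=\sum_{2\Lambda<t<l}s_{j,t}4^{-t}$, so $|c_{j,l}|\le h^2/3$. Define
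$$\psi_{j,l}(y)=-4^{-l}s_{j,l}(b_j^\top y-c_{j,l})+\tfrac12 16^{-l}+o_{j,l},\qquad \psi=\max_{j,l}\psi_{j,l}.$$
The function $\psi$ is convex and $1$-Lipschitz.

The point $\sigma^\circ=\mathbf 1/n+\sum_jc_{j,3\Lambda+1}b_j$ lies in $\Delta$. Since $s_{j,l}(b_j^\top\sigma^\circ-c_{j,l})\ge\frac23 4^{-l}$ and $o_{j,l}\le h16^{-l}$, we have $\psi(\sigma^\circ)<0$.

Call $y$ *correct* if $\psi(y)<h^6/2$. A correct point satisfies
$$s_{j,l}(b_j^\top y-c_{j,l})>0\quad\text{for all }j,l,\tag{4}$$
so it determines all signs recursively. A *cube query* at $y$ returns the restriction of $\psi$ to $\{y':\|y'-y\|_\infty\le2\rho\}$.

**Lemma 2.** A randomized procedure that accesses $\psi$ through at most $Q$ cube queries outputs a correct point with probability at most $1/10+o(1)$. □

Fix a smooth probability density $\varphi$ supported in $[-1,1]$. Let $\psi_\rho$ be the convolution of $\psi$ with $\prod_j\rho^{-1}\varphi(y_j/\rho)$. The signal is $w=\nabla\psi_\rho$.

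### C. The price

We use the $n+1$ shifted grids $r(\mathbb Z^n+\frac t{n+1}\mathbf 1)$, $t=0,\dots,n$, a standard device [16]. Their points are the *nodes*.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ for $|u|\le\frac12-\frac1{2(n+1)}$, with $\chi'=O(n)$ and $\chi''=O(n^2)$. For a node $z$, set
$$\chi_z(\sigma)=\prod_j\chi\big((\sigma_j-z_j)/r\big),\qquad \omega_z=\chi_z\Big/\sum_{z'}\chi_{z'} .$$
Consider the cubes of side $r$ centered at the nodes. Each coordinate of $\sigma$ is closer than $r/(2n+2)$ to the cube boundaries of at most one grid. Hence $\chi_z(\sigma)=1$ for some $z$. It follows that $Z(\sigma)=\{z:\omega_z(\sigma)>0\}$ has at most $n+1$ elements, all within $r/2$ of $\sigma$ in the maximum norm, and
$$\max_z\omega_z(\sigma)\ge\tfrac1{n+1},\qquad \sum_z\|\nabla\omega_z(\sigma)\|=O(n^{5/2}/r)\le\tfrac1{hr}.\tag{5}$$

For a family $Y$ of matrices $Y_z\in\mathbb R^{n\times(n+1)}$, let
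$$\mathcal I[Y](\sigma)=\sum_z\omega_z(\sigma)\,Y_z\,\mathrm{col}\big(1,(\sigma-z)/r\big).$$
The signal is stored as $\Psi_z=[\,w(z),\ r\,\mathrm Dw(z)\,]$. The *mask* $\xi$ consists of independent matrices $\xi_z$ with independent $\mathcal N(0,\nu^2\Pi_U)$ columns, independent of $\psi$. Let $\bar\xi_z=\xi_z$ if $\|\xi_z\|_{\rm F}\le2h^{91}$, and $\bar\xi_z=0$ otherwise. The price is
$$P(\sigma)=H\sigma+\mathcal I[\bar\xi+\delta\Psi](\sigma),\qquad H=\tfrac12\Pi_U+\delta h^7I .\tag{6}$$

**Lemma 3.** Every realization of (6) defines a game in $\mathcal R(a)$. If $N\ge\varepsilon^{-1/2}$, then $x_i\mapsto f_i(x_i,\hat x)$, including the dependence of $\hat x$ on $x_i$, is also convex on $\Delta$ (cf. [1, Assumption 2]). □

**Lemma 4.** If $\boldsymbol x$ is an $\varepsilon$-equilibrium, then $\hat x$ is correct. If, in addition, every row contains both signs, then $\|\hat x-\mathbf 1/n\|\le h$. □

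The next two statements concern algorithms with step ratio $W$ and $T$ rounds, whose coordinator may observe all strategies.

**Lemma 5 (Short steps).** If $\gamma<1/\delta$, the output is an $\varepsilon$-equilibrium with probability $o(1)$. □

**Lemma 6 (Long steps).** If $\gamma\ge1/\delta$, the average of the output is correct with probability at most $1/10+o(1)$. □

## V. Conclusion and outlook

For agents that follow the DR update with a common fixed step, the games of Section II have round complexity $n^2\log^2(1/\varepsilon)$, up to a factor $O(\log n)$, whenever $n\ge n_0$ and $\varepsilon\le n^{-400}$. In this regime, no single-layer coordinator improves on nested cutting planes by more than that factor.

The lower bound does not cover unequal local steps, local inertial or correction terms, or agents that report gradients. We do not know whether unrestricted step sizes remove the square on all monotone games, as they do on $\mathcal R(a)$. The factor $\log n$ and the regime of moderate accuracy also remain open.

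## Appendix

### Proof of Lemma 2

A *piece query* at $y$ returns a function $\psi_{j,l}$ that is maximal at $y$, together with its index. Ties are broken by a fixed order.

*(1) Piece queries.* Fix the offsets. We answer queries by revealing signs lazily, in increasing order of $l$ within each row. Score each revealed piece by its value at $y$. Score the first hidden piece of each row by
$$4^{-l}|b_j^\top y-c_{j,l}|+\tfrac1216^{-l}+o_{j,l}.$$
This score is at least the value of that piece. It strictly exceeds the values of all later pieces of the row, since for $l'>l$,
$$\psi_{j,l'}(y)\le4^{-l}|b_j^\top y-c_{j,l}|+\big(\tfrac13+\tfrac1{32}+h\big)16^{-l}.$$

Select the highest score, using the fixed order for ties. If its piece is revealed, that piece is the answer. Otherwise reveal its sign and repeat. With probability at least $1/2$, the new value equals the score, and this piece is the answer.

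Thus $Q$ queries reveal at most $2Q\le M/20$ signs in expectation. With probability at least $9/10$, half of the signs remain hidden, and these are still independent and uniform. By (4), the output is correct with probability at most $1/10+2^{-M/2}$.

*(2) Cube queries.* Simulate a cube query at $y$ by making a piece query at $y$ and returning the maximum of all pieces obtained so far. The answer can be wrong only if some piece not yet obtained has its value at $y$ in $[\psi(y)-4\sqrt n\rho,\psi(y)]$.

Fix one piece and all randomness except its offset. Run the simulation with that piece deleted. This run does not depend on the offset, and it agrees with the original simulation until the piece is returned. Each query can therefore be spoiled by this piece only for offsets in an interval of length $4\sqrt n\rho$. The probability of any wrong answer is at most $4MQ\sqrt n\rho/h^7=O(h)$. ■

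### Proof of Lemma 3

We have $\|w\|\le1$ and $\mathrm Dw\succeq0$. Differentiating the kernel shows that the first and second partial derivatives of each component of $w$ are $O(\rho^{-1})$ and $O(\rho^{-2})$, respectively. Hence $\|\Psi_z\|_{\rm F}\le2$. For $z\in Z(\sigma)$,
$$\|w(z)+\mathrm Dw(z)(\sigma-z)-w(\sigma)\|=O(n^{5/2}r^2\rho^{-2})\le h^{41},$$
and $\|\mathrm Dw(z)-\mathrm Dw(\sigma)\|=O(n^2r\rho^{-2})=O(h^9)$. With (5) and $\sum_z\omega_z=1$, we obtain
$$\begin{aligned}\|\mathcal I[\Psi]-w\|&\le h^{41},&\|\mathrm D\mathcal I[\Psi]-\mathrm Dw\|&=O(h^8),\\ \|\mathcal I[\bar\xi]\|&\le h^{90},&\|\mathrm D\mathcal I[\bar\xi]\|&\le h^{56}.\end{aligned}\tag{7}$$
So $\|\mathrm DP\|\le1$, and $\|P\|\le1$ on $\mathbb B$. The mapping $\mathcal I[\bar\xi]$ takes values in $U$. Thus, for any $y$ and $u=\Pi_Uy$,
$$y^\top\mathrm DP\,y\ge\tfrac12\|u\|^2-h^{56}\|u\|\|y\|+\tfrac12h^{107}\|y\|^2\ge\tfrac12(h^{107}-h^{112})\|y\|^2\ge0,$$
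and $P$ is monotone.

The second partial derivatives of $\omega_z$ are $O(n^4/r^2)$, so $\|\nabla^2P_j\|=O(n^7h^{91}/r^2)\le1$. On $\Delta$, the Hessian of $x_i\mapsto f_i(x_i,\hat x)$ is therefore at least $(a-N^{-2})I$. The last claim follows from $a\ge\varepsilon$. ■

### Proof of Lemma 4

Let $y=\hat x-\sigma^\circ$ and $u=\Pi_Uy=\Pi_U\hat x-\mathbf 1/n$. Comparing every $x_i$ with $\sigma^\circ$ gives $P(\hat x)^\top y\le\varepsilon+a$.

We have $(\Pi_U\hat x)^\top y=\|u\|^2$, because $\mathbf 1^\top y=0$. Convexity of $\psi_\rho$ gives $w(\hat x)^\top y\ge\psi(\hat x)-\psi(\sigma^\circ)-2\sqrt n\rho$. By (6) and (7),
$$\tfrac12\|u\|^2-h^{90}\|u\|+\delta\big(\psi(\hat x)-\psi(\sigma^\circ)\big)\le O(\delta h^7).$$
The first two terms sum to at least $-h^{180}/2$, and $\psi(\sigma^\circ)<0$. Hence $\psi(\hat x)\le O(h^7)<h^6/2$.

Since $\psi(\hat x)-\psi(\sigma^\circ)\ge-\sqrt2$, the same inequality yields $\|u\|=O(h^{50})$. If every row contains both signs, (4) gives $|b_j^\top\hat x|\le h^2/3$ for all $j$. Then $\|\hat x-\mathbf 1/n\|\le\|u\|+\sqrt d\,h^2/3\le h$. ■

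### Proof of Lemma 5

The update (1) satisfies
$$x_i^{k+1}=\mathrm{proj}_\Delta\big(x_i^k-\gamma^k(P(\sigma^k)+p^k)-\gamma^ka(x_i^{k+1}-\tilde x_i)\big),$$
and $\gamma^ka\le h^7$. The price term is the same for all agents, so the distance between two agents grows by at most $3h^7$ per round. Their outputs are within $3Th^7\le h$ of each other.

With probability at least $1-d\,2^{1-\Lambda}=1-o(1)$, every row contains both signs. Suppose that this happens and that the output $\boldsymbol x$ is an $\varepsilon$-equilibrium. By Lemma 4, each $x_i$ is within $2h$ of $\mathbf 1/n$.

Take $i$ odd, $i'$ even and $v=e_1-e_2$. The deviations $x_i+hv$ and $x_{i'}-hv$ are feasible. In the sum of the two costs the price terms cancel, and the sum decreases by
$$ah\big(2-v^\top(x_i-x_{i'})\big)-2ah^2\ge ah .$$
There are at least $N/3$ disjoint pairs of this kind. Hence $\varepsilon\ge ah/3=h^{108}/(3W)$, contradicting $W\varepsilon\le h^{109}$. ■

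### Proof of Lemma 6

We define an auxiliary run that rarely consults $\psi$, show that it usually fails, and transfer the failure to the true run.

The *response to $q$* means the minimizer in (1) with $P(\sigma^k)+p^k$ replaced by $q$. It is unique because $a>0$. On $\Delta$, each partial derivative of the quadratic terms has modulus at most $a+1/\gamma\le2\delta$. The optimality conditions give the following fact.

> **(R)** If $S\supseteq\{j:q_j\le\min_tq_t+4\delta\}$, the response to $q$ is the minimizer over the face of $\Delta$ spanned by $S$. It can be computed from $S$ and $q_S$, and it is a vertex if $|S|=1$.

*(1) The auxiliary run.* Draw independent thresholds $\tau_k$, uniform on $[\tau,2\tau]$. We run the same coordinator but generate the responses differently. In round $k$, let $Z^k=Z(\sigma^k)$ and
$$\bar q^k=p^k+H\sigma^k+\mathcal I[\xi](\sigma^k),\qquad S^k=\{j:\bar q^k_j\le\min_t\bar q^k_t+\tau_k\}.$$
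The round has a *tie* if $|S^k|\ge2$. Two rounds are *adjacent* if their node sets intersect. We define sets of slots recursively:

- $R^k$ is the union of $L^{k'}$ over the earlier rounds $k'$ adjacent to $k$.
- $A^k=\varnothing$ if there is no tie. Otherwise $A^k$ consists of the first $\max\{\kappa-|R^k|,0\}$ elements of $S^k\setminus R^k$, or all of them if there are fewer.
- The round is *open* if $|R^k\cup A^k|\ge\kappa$, and then $L^k=[n]$. Otherwise it is *closed*, and $L^k=R^k\cup A^k$.

Among the rounds that use a given node $z$, the sets $L^k$ increase, and the closed rounds precede the open ones. Let $K_z$ be the set $L^k$ of the last such closed round, or $\varnothing$ if there is none. Then $|K_z|<\kappa$. Define
$$q^k=\bar q^k+\delta\,\mathcal I[(E_{K_z}\Psi_z)_z](\sigma^k).$$

In the auxiliary run, the agents respond to $\bar q^k$ in closed rounds and to $q^k$ in open rounds. This is well defined, because in an open round the sets $K_z$, $z\in Z^k$, are already final.

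In fact, *in every round the strategies are the responses to $q^k$.* By (3), $\|q^k-\bar q^k\|_\infty\le n\delta$, so (R) applies to both vectors with $S=S^k$. Without a tie, both responses are the same vertex. In a closed round with a tie, $S^k\subseteq L^k\subseteq K_z$ for all $z\in Z^k$, so the two vectors agree on $S^k$ by (3).

*(2) Few slots are added.* We claim that
$$\Pr\Big[\sum_k|A^k|\ge Q\kappa\Big]=o(1).\tag{8}$$
Fix $\psi$ and the seed. The *record* of a run lists, for each round, whether there is a tie, the set $A^k$, and the first slot $j_k\in S^k$ with $A^k\ne\{j_k\}$. Such a slot exists, and $|A^k\setminus\{j_k\}|\ge|A^k|/2$.

For a fixed candidate record, define a *replay* as follows. In round $k$, obtain the coordinator's broadcast, and compute $R^k$ and $L^k$ using the recorded sets.

1. Abort unless $A^k\cap R^k=\varnothing$ and $|A^k|\le\max\{\kappa-|R^k|,0\}$. Also abort if a tie is recorded and $j_k\notin L^k$, or if no tie is recorded and $A^k\ne\varnothing$.
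2. Inspect the matrix rows of $\xi_z$ indexed by $L^k$, for all $z\in Z^k$.
3. Abort unless $|\bar q^k_j-\bar q^k_{j_k}|\le2\tau$ for all $j\in A^k$.
4. If no tie is recorded, move the agents to $e_{j_k}$. Otherwise let them minimize over the face spanned by $L^k$, with price $\bar q^k$ in a closed round and $q^k$ in an open one.

The replay depends on $\xi$ only through the inspected entries. By (R), if the auxiliary run has the given record, the replay reproduces it and never aborts.

Consider a round of the replay that passes step 1 with $A^k\ne\varnothing$. By (5), choose a node $z$ with $\omega_z(\sigma^k)\ge1/(n+1)$. All previously inspected rows of $\xi_z$ are indexed by $R^k$. Each inspection was selected using only earlier inspections. Conditioning on the past is therefore ordinary Gaussian conditioning on the inspected entries.

Condition further on all other nodes, on all columns of $\xi_z$ but the first, and on the entries of the first column in $R^k\cup\{j_k\}$. The entries of that column in $A^k\setminus\{j_k\}$ remain Gaussian. Since $|R^k\cup A^k\cup\{j_k\}|\le\kappa+1$, their covariance is $\nu^2$ times a Schur complement of a matrix in (2). It is thus at least $(c_1\nu/2)^2I$.

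Step 3 confines each of these entries to a fixed interval of length at most $4\tau(n+1)$. The conditional probability of passing it is at most
$$\big(O(n\tau/\nu)\big)^{|A^k\setminus\{j_k\}|}\le h^{2|A^k\setminus\{j_k\}|}\le h^{|A^k|}.$$
Hence each record has probability at most $h^{\sum_k|A^k|}$. Summing over the records with $\sum_k|A^k|\ge Q\kappa$ gives at most
$$h^{Q\kappa/2}\big(2n(1+\sqrt h)^n\big)^T\le h^{Q\kappa/2}(6n)^T\le h^{Q\kappa/4}.$$
This proves (8).

*(3) The auxiliary run fails.* A *cluster* is a connected component of the adjacency graph on all $T$ rounds. Let $k$ be the first open round of a cluster. By induction, every slot in $R^k\cup A^k$ belongs to $A^{k'}$ for some round $k'$ of that cluster. The cluster therefore contributes at least $\kappa$ to the sum in (8). So, with probability $1-o(1)$, fewer than $Q$ clusters contain an open round.

The auxiliary run needs $\psi$ only to obtain $\Psi_z$, $z\in Z^k$, in open rounds. In such a round, make a cube query at $\sigma^k$, unless these nodes all lie within $\rho$ of an earlier query in the maximum norm. This supplies the required matrices.

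All nodes of a cluster lie within $rT\le\rho$ of each of its broadcast points, so each cluster causes at most one query. Regard $\xi$, the thresholds and the seed as internal randomness, and stop if more than $Q$ queries are needed. By Lemma 2, the average of the auxiliary output is correct with probability at most $1/10+o(1)$.

*(4) Return to the true run.* Let $G$ be the event that, in the auxiliary run,

- (a) $\|\xi_z\|_{\rm F}\le h^{91}$ for all $z\in\bigcup_kZ^k$, and
- (b) $|\bar q^k_j-\min_t\bar q^k_t-\tau_k|>2n\delta$ for all $j,k$.

When a node is first used, its mask is independent of the past. By Markov's inequality, (a) fails with probability at most $Tn(n+1)^2h^4=o(1)$. Since $\tau_k$ is independent of $\bar q^k$, (b) fails with probability at most $4Tn^2\delta/\tau=o(1)$.

Fix $\psi$, the seed and the thresholds, and define
$$\Theta(\xi)=\xi+\zeta,\qquad \zeta_z=\delta(E_{K_z}-I)\Psi_z .$$
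By (3), the columns of $\zeta_z$ lie in $U$ and $\|\zeta_z\|_{\rm F}=O(\delta)$. Moreover, $\zeta$ vanishes at unused nodes.

Let $\xi\in G$, and consider the game with mask $\Theta(\xi)$. By (a), no used node is truncated in (6), so $P(\sigma^k)+p^k=q^k$. By part (1) and induction on $k$, the true run with mask $\Theta(\xi)$ equals the auxiliary run with mask $\xi$.

By (b), $S^k=\{j:q_j^k\le\min_tq^k_t+\tau_k\}$. Thus $\Theta(\xi)$ determines the sets $S^k$ through the true run. It then determines the sets $K_z$, the shift $\zeta$, and $\xi$ itself. So $\Theta$ is injective on $G$.

The shift $\zeta$ takes countably many values, each supported on at most $T(n+1)$ nodes. On the part of $G$ where $\zeta$ has a given value, $\Theta$ is a translation. By (a), it multiplies the Gaussian density by at least
$$\exp\big(-O(Tn\,h^{91}\delta/\nu^2)\big)=\exp\big(-O(Tnh^5)\big)=1-o(1).$$
The images of these parts are disjoint. Hence $\Pr[\Theta(B)]\ge(1-o(1))\Pr[B]$ for every measurable $B\subseteq G$.

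Let $B$ be the part of $G$ where the auxiliary output has an incorrect average. Correctness depends only on $\psi$, so the true output has an incorrect average on $\Theta(B)$. Averaging over $\psi$, the seed and the thresholds shows that this happens with probability at least $9/10-o(1)$. ■

### Proof of Theorem 1

Choose $c$ so that the stated number of rounds is at most $T$, and pad shorter runs to $T$ rounds. By Lemma 3, the random game lies in $\mathcal R(a)$. If $\gamma<1/\delta$, apply Lemma 5. Otherwise apply Lemmas 4 and 6. In both cases the success probability is at most $1/10+o(1)\le1/5$ for $n\ge n_0$. ■

### Proof of Lemma 1

Let $z_t$ be the centroid of $C_t=\{z\in R\mathbb B: v_s^\top(z_s-z)\ge0\text{ for all }s<t\}$. Suppose that no suitable weights exist after $t$ steps. The minimax theorem gives $z\in R\mathbb B$ with $v_s^\top(z_s-z)>\eta$ for all $s\le t$. Then all $v_s$ are nonzero, and $C_{t+1}\supseteq z+\frac\eta{4R}(R\mathbb B-z)$.

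By Grünbaum's theorem [17], a cut through the centroid of a convex body retains at most a fraction $1-1/e$ of its volume. Hence $(\eta/(4R))^n\le(1-1/e)^t$, which bounds $t$. ■

### Proof of Theorem 2

Fix an outer step and drop its index. Write $f(\boldsymbol y)=\frac1N\sum_if_i(y_i,\sigma)$ and $e=\hat u-\sigma$. The proximal term in (1) is at most $\eta$. So the response $\boldsymbol x^t$ to $p_t$ satisfies, for all $\boldsymbol y\in\boldsymbol\Omega$,
$$f(\boldsymbol x^t)+p_t^\top(\hat x^t-\sigma)\le f(\boldsymbol y)+p_t^\top(\hat y-\sigma)+\eta .$$
Lemma 1 gives $\sum_t\theta_tp_t^\top(\hat x^t-\sigma)\ge2\|e\|-\eta$. By convexity,
$$f(\boldsymbol u)+2\|e\|\le f(\boldsymbol y)+\pi^\top(\hat y-\sigma)+2\eta .$$
Replace $\boldsymbol y$ by $\boldsymbol u+\sqrt\eta(\boldsymbol y-\boldsymbol u)$. Smoothness and $\|\pi\|\le2$ yield
$$\langle\mathrm{col}(\nabla f_i(u_i,\sigma))_i,\boldsymbol u-\boldsymbol y\rangle+2\|e\|\le\pi^\top(\hat y-\sigma)+4\sqrt\eta .$$
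By the Lipschitz bound in $\sigma$, the left side is at least $\langle F_{\rm a}(\boldsymbol u),\boldsymbol u-\boldsymbol y\rangle$. By monotonicity, this is at least $\langle F_{\rm a}(\boldsymbol y),\boldsymbol u-\boldsymbol y\rangle$.

Now average with the outer weights. The output $\boldsymbol x$ satisfies $\langle F_{\rm a}(\boldsymbol y),\boldsymbol x-\boldsymbol y\rangle\le5\sqrt\eta$ for all $\boldsymbol y\in\boldsymbol\Omega$. Replace $\boldsymbol y$ by $\boldsymbol x+\eta^{1/4}(\boldsymbol y-\boldsymbol x)$. Since $F_{\rm a}$ is $2$-Lipschitz,
$$\langle F_{\rm a}(\boldsymbol x),\boldsymbol x-\boldsymbol y\rangle\le13\eta^{1/4}=\varepsilon .$$
By convexity, $\boldsymbol x$ is an $\varepsilon$-equilibrium. Each loop has $O(n\log(1/\varepsilon))$ steps. ■

### Proof of Proposition 1

Let $\varepsilon'=a^3\varepsilon^2/16$, and let $T'=O(n\log(1/\varepsilon))$ bound the number of outer steps of Algorithm A at accuracy $\varepsilon'$. Use the step $1/(4nT')$, with $p=0$ and $\sigma\in\mathbb B$. An agent moves by at most $3/(4nT')$ per round, so it stays in the relative interior of $\Delta$ for $T'$ rounds.

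There, the averaged optimality condition of (1) reveals $P(\sigma)$ up to a multiple of $\mathbf 1$. With one round per outer step, the coordinator can thus simulate Algorithm A and compute an $\varepsilon'$-equilibrium $\boldsymbol y$.

Let $\boldsymbol x^*$ be the equilibrium. Strong convexity and monotonicity of $P$ give $\frac a2\|\hat y-\hat x^*\|^2\le\varepsilon'$. Finally, broadcast $\sigma=\hat y$, $p=0$ and $\gamma^k=\infty$. Best responses are $(1/a)$-Lipschitz in $\sigma$, so the resulting profile $\boldsymbol x$ satisfies
$$\|\hat x-\hat y\|\le(2/a)\sqrt{2\varepsilon'/a}=\varepsilon/\sqrt2 .$$
Each agent can then gain at most $\sqrt2\,\|P(\hat x)-P(\hat y)\|\le\varepsilon$. ■
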